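# From Degree Regularity to Agreement in $o(1/\varepsilon)$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that two Bayesian forecasters with an arbitrary common prior can agree to within $\varepsilon$, with any fixed confidence, after exchanging $\varepsilon^{-2/3-o(1)}$ bits. This improves Aaronson's $O(1/\varepsilon^2)$ bound and gives a negative answer to his question of whether some prior forces $\Omega(1/\varepsilon)$ bits. The proof treats agreement as a form of *degree regularity*, which we obtain by a saddle point argument.

## 1 Introduction

A basic question in the theory of collaborative prediction is how long two forecasters, who see different features of the same instance, must talk before their predictions coincide. Aumann [Aum76] showed that Bayesians with a common prior cannot have common knowledge of unequal forecasts, and Geanakoplos and Polemarchakis [GP82] showed that exchanging forecasts eventually makes them equal. Aaronson [Aar05] made this quantitative: for every prior, $O(1/(\delta\varepsilon^2))$ bits bring the forecasts within $\varepsilon$ of each other with probability $1-\delta$. Later work has related agreement to accuracy [FNW23, KS23], replaced Bayesian rationality with learnable calibration conditions [CGGR25, CGG+25], and examined agreement on actions [BEHR26].

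To our knowledge, the published dependence on $\varepsilon$ has not improved since [Aar05], where the lower bound is $\Omega(\log(1/\varepsilon))$. Aaronson showed that the standard protocol of alternately announcing forecasts can need nearly $1/\varepsilon^2$ messages. He asked whether, at constant $\delta$, some prior forces *every* protocol to use $\Omega(1/\varepsilon^2)$ bits, or even $\Omega(1/\varepsilon)$ bits.

**A Faster Protocol.** We show that no prior does.

**Theorem 1.1.** *For all $\delta,\nu>0$ there is a constant $C$ such that the following holds. For every $\varepsilon\in(0,1)$, every finite common prior and every $[0,1]$-valued label, there is a private-coin protocol of at most $C\varepsilon^{-2/3-\nu}$ bits after which the two forecasts differ by at most $\varepsilon$ with probability at least $1-\delta$.*

The agents' observations may be correlated arbitrarily, and their final forecasts are exact posterior expectations given everything they have seen. The theorem concerns communication alone and makes no claim about running time. It leaves open Aaronson's further question of whether some positive power of $1/\varepsilon$ is necessary.

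**From Agreement to Regularity.** View the prior as a weighted bipartite graph between the two agents' observations. A transcript selects a block of this graph, and a forecast is a normalized degree within the block. The agents agree if these degrees are nearly constant. Vertex partitions in which most blocks have nearly constant degrees can require tower-type size [GH24], but we only need to find one such block at a time.

We find it by letting each side keep a thin window of quantiles of its own degrees, and then sliding both windows upward. Self-consistent windows are critical points of a function that grows at a rate proportional to the spread of the degrees inside them. A continuation argument shows that the spread must somewhere be small. This step adapts the linking argument of the saddle point theorem [Rab86], the min-max critical values of Viterbo [Vit92], and Struwe's idea of differentiating such values in a parameter [Str88].

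**From Regularity Back to Agreement.** When observations are correlated, a forecast is a ratio of two degrees, and the windows only make the numerator constant. We therefore mix into each side a small *reserve* of observations with distant values, which cancels that constant. Once the numerator is zero, the denominator no longer matters. Much of the proof is devoted to finding such reserves.

If values range over a distance $D$, a short exchange then produces agreement with probability roughly $\varepsilon/D$. Alternatively, it can spend roughly $D^2$ of the bounded variance of the public forecast, as in [Aar05]. The larger of these two quantities is at least $\varepsilon^{2/3}$.

**Organization.** Section 2 sets up the model. Section 3 proves the window lemma. Section 4 shows that reserves yield either agreement or more distant reserves. Section 5 constructs the initial reserves, and Section 6 proves Theorem 1.1.

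**General Notation.** We identify sets with their indicator functions and points with singletons. Inequalities between functions are pointwise. Throughout, $\delta\in(0,1)$ and $\gamma\in(0,\delta/9]$ are fixed, and $\varepsilon$ is sufficiently small in terms of them.

We write $A\lesssim B$ if $A\le(\log(1/\varepsilon))^{C}B$. Here $C$ depends only on $\delta$, $\gamma$ and the exponents hidden in the hypotheses of the statement at hand. Such statements are chained only $O(1/\gamma)$ times, so these exponents never depend on $\varepsilon$ or on the prior.

## 2 The Agreement Framework

**Signals and Labels.** Alice observes $x\in\mathcal X$ and Bob observes $y\in\mathcal Y$, where both sets are finite and $(x,y)\sim\mu$. We write $\mu(x)$ and $\mu(y)$ for the marginals, which we may assume are positive. Let $f(x,y)\in[0,1]$ be the expected label given $(x,y)$, and let $\bar z=\mathbb E f$.

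**Weights and Blocks.** A *weight* is a nonnegative function on $\mathcal X$ or on $\mathcal Y$. For weights $u,v$ and a level $z\in\mathbb R$, define

$$M(u,v)=\mathbb E[u(x)v(y)],\qquad F_z(u,v)=\mathbb E[(f(x,y)-z)u(x)v(y)],\qquad \operatorname{val}(u,v)=\frac{F_0(u,v)}{M(u,v)}.$$

Thus $F_z=(\operatorname{val}-z)M$. We call $M(u,v)$ the *mass* of the pair.

A *block* is a set $S\times T\subseteq\mathcal X\times\mathcal Y$. A block, or a set of signals, is *heavy* if its probability is $\gtrsim1$. A heavy block is *dense* if $M(x,T)\gtrsim\mu(x)$ for all $x\in S$ and $M(S,y)\gtrsim\mu(y)$ for all $y\in T$.

Every heavy block contains a dense one. Indeed, if its mass is $m$, repeatedly delete any signal whose remaining mass in the block is below $m/4$ times its marginal. This removes mass at most $m/2$. Also, restricting one side of a dense block to a heavy subset gives a heavy block.

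**Protocols.** In a private-coin protocol, the probability of a transcript given $(x,y)$ has the form $U(x)V(y)$. After this transcript, the posterior is proportional to $\mu UV$. Alice forecasts $\operatorname{val}(x,V)$, Bob forecasts $\operatorname{val}(U,y)$, and the *public forecast* is $\operatorname{val}(U,V)$.

**Definition 2.1.** A pair $(U,V)$ *agrees* if, under this posterior, $|\operatorname{val}(x,V)-\operatorname{val}(U,y)|>\varepsilon$ with probability at most $\delta$. Its *score* is

$$M(U,V)\Big(\mathbf 1[(U,V)\text{ agrees}]+(\operatorname{val}(U,V)-\bar z)^2\Big).$$

The *progress* of a protocol is the total score of its transcripts.

Equivalently, progress is the probability of ending at an agreeing transcript plus the variance of the final public forecast.

**Schedules.** We describe protocols indirectly. A *schedule* is a random sequence of weights $u_1,v_1,\dots,u_n,v_n$. Conditioned on its predecessors, each term must take at most $N$ values and have expectation at most $1$ pointwise.

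**Lemma 2.2.** *Suppose each outcome of a schedule determines weights $U\le1+\sum_iu_i$ and $V\le1+\sum_iv_i$. Then some protocol of $O(n\log(N+1))$ bits has progress at least $(n+1)^{-2}$ times the expected score of $(U,V)$.*

*Proof.* Alice secretly picks $i\in\{0,\dots,n\}$ uniformly. In each turn $j\neq i$ she names a value of $u_j$ drawn from its conditional law. In turn $i$ she multiplies the probability of each value $u$ by $u(x)$, and halts the protocol with the leftover probability. Bob does likewise. Given $(x,y)$, an outcome $\omega$ is named with probability

$$(n+1)^{-2}\Pr[\omega]\Big(1+\sum_iu_i(x)\Big)\Big(1+\sum_iv_i(y)\Big).$$

Finally, Alice says "yes" with probability $U(x)/(1+\sum_iu_i(x))$, and Bob does the same with $V$. The transcript consisting of $\omega$ and two such answers has likelihood $(n+1)^{-2}\Pr[\omega]U(x)V(y)$. All other transcripts have nonnegative score. ∎

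## 3 Degree Regularity via Saddle Points

In this section, we find nearly regular blocks in a one-parameter family of matrices. The only topological input is Brouwer's fixed point theorem.

### 3.1 A Continuation Principle

**Lemma 3.1.** *For $s\in[0,1]$ and $\zeta=(\zeta_+,\zeta_-)\in\mathbb R^n\times\mathbb R^n$, let*

$$\Phi_s(\zeta)=|\zeta_+|^2-|\zeta_-|^2+R_s(\zeta),$$

*where $R$ is smooth, $\nabla_\zeta R$ is bounded, and $|\partial_sR|=O(1+|\zeta|)$. Suppose every critical value of $\Phi_0$ is positive and every critical value of $\Phi_1$ is negative. Then some $\Phi_s$ has a critical point at which $\Phi_s=0$ and $\partial_s\Phi_s\le0$.*

*Proof.* Extend the family by $\Phi_s=\Phi_0-Cs$ on $[-1,0]$ and $\Phi_s=\Phi_1-C(s-1)$ on $[1,2]$. This adds no critical points of value zero. Since $R$ grows at most linearly, a large $C$ ensures that $\Phi_{-1}(\zeta_+,0)>0$ and $\Phi_2(0,\zeta_-)<0$ everywhere.

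Suppose the conclusion fails. Then for some $N\ge1$,

$$\partial_s\Phi_s+N|\nabla\Phi_s|^2>0\quad\text{wherever }\Phi_s=0,$$

with either one-sided derivative at $s=0,1$. Outside a large ball, this holds because $|\nabla\Phi_s|^2$ grows quadratically. Inside the ball, the set where $\Phi_s=0$ and $\partial_s\Phi_s\le0$ is compact, and $\nabla\Phi_s$ does not vanish on it.

Solve $\dot\zeta=N\nabla\Phi_s(\zeta)$ from $\zeta(-1)=(a,0)$. The vector field grows linearly, so the solution exists on $[-1,2]$. The function $s\mapsto\Phi_s(\zeta(s))$ starts positive and has positive derivative at any zero, so it stays positive.

On the other hand, $\dot\zeta_+=2N\zeta_++O(N)$. Hence $\zeta_+(2)=e^{6N}a+E(a)$ for a bounded continuous map $E$. By Brouwer's theorem, $a\mapsto-e^{-6N}E(a)$ has a fixed point. For this $a$ we have $\zeta_+(2)=0$, and so $\Phi_2(\zeta(2))<0$, a contradiction. ∎

### 3.2 The Window Lemma

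Let $\alpha$ and $\beta$ be fully supported distributions on the rows and columns of a real matrix $K$. A *density* is a nonnegative function of mean $1$. For a row density $g$ and a column density $h$, write

$$Kh(x)=\mathbb E_{y\sim\beta}[K(x,y)h(y)],\qquad K^\top g(y)=\mathbb E_{x\sim\alpha}[K(x,y)g(x)].$$

Inner products are taken in $L^2(\alpha)$ or $L^2(\beta)$.

**Lemma 3.2.** *Let $K_s$ be a smooth family of matrices and $\ell(s)$ a smooth function, for $s\in[0,1]$. Let $p,\eta\in(0,1/6]$, and call densities admissible if $g\le1/(6p\eta)$ and $h\le1/p$. Suppose that:*

*(i) $\alpha\{K_0h>\ell(0)\}>3\eta$ for every admissible $h$;*

*(ii) $\beta\{K_1^\top g<\ell(1)\}>1/2$ for every admissible $g$.*

*Then there are $s$, admissible $g,h$, and $d_A,d_B\ge0$ such that $|K_sh-\ell(s)|\le d_A$ on the support of $g$, $|K_s^\top g-\ell(s)|\le d_B$ on the support of $h$, and*

$$\frac{d_A+d_B}{6p}+\langle g,\dot K_sh\rangle\le\dot\ell(s).\tag{1}$$

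*Proof.* Fix $\vartheta>0$ and let $H$ be the binary entropy in nats. For a function $\xi$ on either probability space and $m\in(0,1)$, define

$$W_m(\xi)=\max\{\mathbb E[a\xi+\vartheta H(a)]:0\le a\le1,\ \mathbb Ea=m\}.$$

The maximizer is $a_m=(1+e^{(t_m-\xi)/\vartheta})^{-1}$, for a threshold $t_m$ that decreases with $m$. The function $W$ is smooth, with $\nabla_\xi W_m=a_m$ and $\partial_mW_m=t_m$. For $m$ bounded away from $0$ and $1$, we have $|t_m|\le\|\xi\|_\infty+O(\vartheta)$.

Set $Q_{m,w}=(W_{m+w}-W_m)/w$. Its gradient $(a_{m+w}-a_m)/w$ is a density bounded by $1/w$, which is a smoothed window of quantiles of $\xi$. Moreover, $Q_{m,w}(\xi)=\langle\nabla Q_{m,w}(\xi),\xi\rangle+O(\vartheta/w)$.

Let $Q^A_s$ be this function on the rows, with $w=6p\eta$ and $m=\eta(2-s)$. Let $Q^B_s$ be this function on the columns, with $w=p$ and $m=1-p-(1+s)/6$. For arbitrary real functions $\xi,g$ on the rows, put

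$$\Phi_s(\xi,g)=Q^A_s(\xi)+Q^B_s(K_s^\top g)-\langle\xi,g\rangle-\ell(s).$$

In the coordinates $\zeta_\pm=(\xi\mp g)/2$, this has the form required by Lemma 3.1. Writing $h=\nabla Q^B_s(K_s^\top g)$, the critical point equations are $\xi=K_sh$ and $g=\nabla Q^A_s(\xi)$. In particular, $g$ and $h$ are admissible at a critical point. Let $d_A$ and $d_B$ be the lengths of the two threshold intervals $[t_{m+w},t_m]$. Then

$$\partial_s\Phi_s=\frac{d_A+d_B}{6p}+\langle g,\dot K_sh\rangle-\dot\ell(s).\tag{2}$$

Consider any sequence of critical points with $\vartheta\to0$. Along a subsequence, $s$, $g$, $h$ and the four thresholds converge. The maximizers $a_m$ tend to $1$ strictly above their limiting thresholds and to $0$ strictly below them. The limit therefore has the following properties.

- On the support of $g$, the function $K_sh$ lies in the row interval. On the support of $h$, the function $K_s^\top g$ lies in the column interval. Hence $\langle g,K_sh\rangle$ lies in both intervals.
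- The function $K_sh$ exceeds the lower end of the row interval with probability at most $3\eta$. The function $K_s^\top g$ is below the upper end of the column interval with probability at most $1/2$.
- The critical values converge to $\langle g,K_sh\rangle-\ell(s)$.

By (i), this limiting value is positive if $s=0$. By (ii), it is negative if $s=1$. So Lemma 3.1 applies for all small $\vartheta$. A limit of the critical points it provides has $\langle g,K_sh\rangle=\ell(s)$, and (2) gives (1). ∎

## 4 Agreement as Regularity with Reserves

In this section, we turn regular blocks into agreement. We need each agent to have one weight that looks low to the other agent and one that looks high.

**Definition 4.1.** An *upward frame* with *level* $z$ and *gap* $D>0$ consists of a block $S\times T$, weights $u^+\le S$ and $v^+\le T$, and *reserves* $u^-,v^-$, which are weights with $M(u^-,v^-)\le1$. We require the following conditions, together with their counterparts with the agents exchanged.

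(F1) Every $y\in T$ satisfies $\operatorname{val}(u^-,y)\le z-D$ and $D\mu(y)\lesssim-F_z(u^-,y)\le D\mu(y)$.

(F2) The signals $y\in T$ with $F_z(u^+,y)\gtrsim D\mu(y)$ form a heavy set.

A *downward frame* with level $z$ is an upward frame for $1-f$ with level $1-z$. A block *contains* the frame if it contains $S\times T$.

The conditions imply $z\in[0,1]$. The reserves need not be supported on $S$ and $T$.

From now on, let $k=2+5/\delta$. The next lemma says that a frame gives either agreement or a weight whose value is much farther away. By symmetry, it also holds for Bob and for downward frames.

**Lemma 4.2.** *Consider an upward frame with $\varepsilon^3\le D\le\varepsilon^{1/3}$, and let $3\le\lambda\le1/\varepsilon$. There is a random weight $u$ supported on $S$, taking $\varepsilon^{-O(1)}$ values, whose pointwise expectation is $\lesssim\lambda$. Every value satisfies $\|u\|_\infty\le\varepsilon^{-O(1)}$ and $M(u,1)\lesssim1$. Moreover, one of the following holds.*

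*(a) For every value of $u$, there is an agreeing pair $U\le u+u^-$, $V\le1+v^-$ with $M(U,V)\gtrsim\varepsilon^{2/3}\lambda^{-k-2}$.*

*(b) For every value of $u$, the signals $y\in T$ with $F_{z+(\lambda-1)D}(u,y)\gtrsim\lambda^{-k}D\mu(y)$ form a heavy set.*

*Proof.* For $s\in[0,1]$, $x\in S$ and $y\in T$, let

$$z_s=z+(\lambda^s-1)D,\qquad r_s(x)=-F_{z_s}(x,v^-),\qquad r_s(y)=-F_{z_s}(u^-,y).$$

By (F1),

$$r_s(x)\ge\lambda^sD\,M(x,v^-),\qquad\text{and hence}\qquad0\le\dot r_s(x)\le(\ln\lambda)\,r_s(x).\tag{3}$$

The same holds for $y$. Choose $\tau\le1$ with $\tau\gtrsim1$ so that $\tau D\mu\le r_0\le D\mu$ on both sides, and so that

$$T_0=\{y\in T:F_z(u^+,y)\ge\tau D\mu(y)\}$$

has probability at least $\tau$. Set

$$\iota=\frac{\delta\varepsilon^{2/3}}{5\lambda},\quad p=\frac1{6(1+1/\iota)\ln\lambda},\quad\eta=\frac{\tau^4pD}{32},\quad c=p\eta\tau^3D,\quad\ell(s)=\frac\tau4\lambda^{-ks}.$$

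Call a weight $a\le u^+$ *viable* if $T_a=\{y\in T_0:F_z(a,y)\ge\tau D\mu(y)/2\}$ has probability at least $\tau/2$. We first show that each viable $a$ yields a single weight $u\le a/c$, with $M(u,1)\le1/\tau$, that has the property in (a) or in (b). We then repeat this construction.

**Setting up the windows.** Let $\alpha(x)=a(x)r_0(x)/A$ on the support of $a$, and let $\beta(y)=r_0(y)/B$ on $T_a$, where $A$ and $B$ are normalizing constants. Since $M(a,1)\ge F_z(a,T_a)\ge\tau^2D/4$, we have

$$\tau^3D^2/4\le A\le D,\qquad B\ge\tau^2D/2.$$

Define

$$K_s(x,y)=\frac{D\,\mu(x,y)\,(f(x,y)-z_s)}{r_s(x)\,r_s(y)}.$$

To admissible densities $g,h$ at time $s$, associate the weights $u=D\alpha g/r_s$ and $v=D\beta h/r_s$. These satisfy

$$K_sh(x)=\frac{F_{z_s}(x,v)}{r_s(x)},\qquad K_s^\top g(y)=\frac{F_{z_s}(u,y)}{r_s(y)},\qquad\sum_xu\,r_s=\sum_yv\,r_s=D.\tag{4}$$

Since $r_s\ge r_0$, they also satisfy $u\le a/c$, $M(u,1)\le1/\tau$ and $v\le2/(\tau^2p)$.

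We check hypothesis (i) of Lemma 3.2. At $s=0$ we have $M(1,v)\ge1$, so

$$\mathbb E_\alpha[K_0h]=F_z(a,v)/A\ge\tau/2.$$

Also $K_0h\le2/(\tau^3pD)$ pointwise. Therefore $\alpha\{K_0h>\tau/4\}\ge\tau^4pD/8=4\eta$, as required.

Suppose hypothesis (ii) fails for some $g$. Its associated weight at $s=1$ then satisfies

$$F_{z_1}(u,y)\ge\ell(1)r_1(y)\ge\tfrac14\tau^2\lambda^{-k}D\mu(y)$$

on a set of $\beta$-measure at least $1/2$. This set has probability at least $B/(2D)\ge\tau^2/4$, so $u$ has the property in (b).

**Adding the reserves.** Otherwise, take $s,g,h,d_A,d_B$ from Lemma 3.2. Write $t=\ell(s)$ and $G=M(u,v)$. Differentiating $K_s$ and using (3) gives

$$\langle g,\dot K_sh\rangle\ge-(\ln\lambda)\big(\lambda^sG+(t+d_A)+(t+d_B)\big).$$

Since $\dot\ell(s)=-k(\ln\lambda)t$, inequality (1) yields

$$\frac{d_A+d_B}{\iota}+\frac{5t}{\delta}\le\lambda^sG.\tag{5}$$

Let $U=u+tu^-$ and $V=v+tv^-$. The measure $\mu UV$ is a sum of four parts, one of which is $\mu uv$. By (3) and (4), both $M(u,tv^-)$ and $M(tu^-,v)$ are at most $t\lambda^{-s}$. Also $M(tu^-,tv^-)\le t^2\le t\lambda^{-s}$. By (5), these three parts have total mass at most $3\delta G/5$.

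On the support of $u$, (4) gives

$$|F_{z_s}(x,V)|=r_s(x)\,|K_sh(x)-t|\le d_A\,r_s(x).$$

Thus $\sum_xu(x)|F_{z_s}(x,V)|\le d_AD$. Since $M(x,v)\le M(x,V)$, the event $|\operatorname{val}(x,V)-z_s|>\varepsilon/2$ has $\mu uv$-mass at most $2d_AD/\varepsilon$. The same argument applies to Bob. By (5) and $D\le\varepsilon^{1/3}$, the two events together have $\mu uv$-mass at most

$$2\iota\lambda G\varepsilon^{-2/3}=2\delta G/5.$$

So the forecasts differ by more than $\varepsilon$ on mass at most $\delta G\le\delta M(U,V)$, and $(U,V)$ agrees.

Now multiply $V$ by $\tau^2p/2$. This preserves agreement and ensures $V\le1+v^-$. We have $p\gtrsim\varepsilon^{2/3}/\lambda$, and (5) gives $G\gtrsim\lambda^{-k-1}$. Hence $u$ has the property in (a).

**Repeating the construction.** Start from $a=u^+$. For $n=\lfloor\tau^3/(16\lambda c)\rfloor\ge1$ steps, as long as $a$ is viable, construct $u$ as above and subtract $cu$ from $a$. If all $n$ steps succeed, at least half of the resulting weights share the same property, (a) or (b). A uniformly random one of these has pointwise expectation at most $2/(cn)\lesssim\lambda$, which proves the lemma.

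Suppose instead that $a$ stops being viable, and let $e=u^+-a$. Then $M(e,1)\le nc/\tau\le\tau^2/(16\lambda)$. On the set $T_0\setminus T_a$, which has probability at least $\tau/2$, we have $F_z(e,y)\ge\tau D\mu(y)/2$. By Markov's inequality, $M(e,y)>\tau\mu(y)/(4\lambda)$ with probability at most $\tau/4$. Hence $F_{z_1}(e,y)\ge\tau D\mu(y)/4$ on a subset of $T$ of probability at least $\tau/4$. In this case the deterministic weight $e$ satisfies (b). ∎

## 5 Frames via the Cut Norm

In this section, we construct the first frames. Their scale is the cut norm [FK99] of the centered label,

$$\sigma=\max_{0\le u,v\le1}|F_{\bar z}(u,v)|.$$

Note that $\sum_x|F_{\bar z}(x,v)|\le2\sigma$ whenever $0\le v\le1$, and similarly for $y$.

**Definition 5.1.** A prior is *collapsible* if, for some $\rho\in[\varepsilon^\gamma,1/2]$, a protocol of at most $\log(1/\varepsilon)$ bits leads with probability at least $\rho$ to a posterior of cut norm at most $\rho^{1/\gamma}\sigma$.

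**Definition 5.2.** A heavy block is *$D$-rich* if each of its heavy sub-blocks contains an upward or downward frame whose gap $D'$ and level $z$ satisfy $D\lesssim D'\lesssim D$ and $|z-\bar z|\lesssim D$.

**Proposition 5.3.** *If $\sigma>0$ and the prior is not collapsible, then it has a $\sigma$-rich block.*

We assume these hypotheses for the rest of the section.

We use the factorization form of Grothendieck's inequality [Pis12]. For every real matrix $A$, there are distributions $\pi,\pi'$ on its rows and columns such that, for all real vectors $g,h$,

$$\Big|\sum_{x,y}A_{xy}g(x)h(y)\Big|\le2\|A\|_{\infty\to1}\|g\|_{L^2(\pi)}\|h\|_{L^2(\pi')}.$$

Apply this to $A_{xy}=\mu(x,y)(f(x,y)-\bar z)$, for which $\|A\|_{\infty\to1}\le4\sigma$. Let $\mathcal X^\circ=\{x:\pi(x)\le4\mu(x)\}$, and define $\mathcal Y^\circ$ similarly. The block $\mathcal X^\circ\times\mathcal Y^\circ$ has mass at least $1/2$, and

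$$\sum_{x\in\mathcal X^\circ}\frac{F_{\bar z}(x,v)^2}{\mu(x)}\le(32\sigma)^2\qquad\text{for all }0\le v\le\mathcal Y^\circ.\tag{6}$$

The same holds with the agents exchanged.

Say that a weight $v\le1$ *holds Alice above $c$* on a block if every $x$ in the block satisfies

$$\operatorname{val}(x,v)\ge c,\qquad|\operatorname{val}(x,v)-\bar z|\lesssim\sigma,\qquad M(x,v)\gtrsim\mu(x).$$

Holding Alice below $c$, and holding Bob above or below $c$, are defined in the same way.

**Lemma 5.4.** *Let $R\subseteq\mathcal X^\circ\times\mathcal Y^\circ$ be a heavy block, and let $P,Q$ be two agents, possibly equal. There are a heavy block $R'\subseteq R$, a level $c$, a margin $d\gtrsim\sigma$, and two weights supported on the sides of $R$ that hold $P$ above $c+d$ and $Q$ below $c-d$ on $R'$.*

*Proof.* Pass to a dense sub-block $S\times T$ of mass $m$. Let $a(x)=\operatorname{val}(x,T)$, and let $w$ attain

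$$\Delta=\max_{0\le w\le T}\sum_{x\in S}|F_{a(x)}(x,w)|.$$

We claim that $\Delta\gtrsim\sigma$. Put $\rho=m/4$. The part of the block with $|a(x)-\bar z|>4\sigma/m$ has mass at most $m/2$. Divide the remaining range of $a$ into $N\lesssim1$ intervals of length at most $\rho^{1/\gamma}\sigma/2$. This splits the rest of the block into cells $S_i\times T$. The cells of mass at least $m/(4N)$ have total mass at least $\rho$.

On each such cell, $a(x)$ is within $\rho^{1/\gamma}\sigma/2$ of the cell's mean. The posterior on the cell therefore has cut norm at most

$$4N\Delta/m+\rho^{1/\gamma}\sigma/2.$$

The agents can identify the cell with $O(\log\log(1/\varepsilon))$ bits. Since the prior is not collapsible, this bound must exceed $\rho^{1/\gamma}\sigma$, which proves the claim.

The weights $(T+w)/2$ and $T-w/2$ lie between $T/2$ and $T$. Let $a^+(x)$ and $a^-(x)$ be the larger and smaller of the two values they give to $x$. Since $F_{a(x)}(x,T)=0$, both $a^+(x)-a(x)$ and $a(x)-a^-(x)$ are at least $|F_{a(x)}(x,w)|/(2M(x,T))$. Conditioned on the block, we get

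$$\mathbb E a^+\ge\operatorname{val}(S,T)+\Delta/2,\qquad\mathbb E a^-\le\operatorname{val}(S,T)-\Delta/2.$$

Density and (6) give $\mathbb E(a^\pm-\bar z)^2\lesssim\sigma^2$. Construct $b^\pm(y)$ for Bob in the same way.

Let $Z^+$ be the "plus" variable of agent $P$, and let $Z^-$ be the "minus" variable of agent $Q$. Then $8d:=\mathbb E[Z^+-Z^-]\gtrsim\sigma$. By Cauchy–Schwarz, $Z^+-Z^-\ge4d$ with probability $\gtrsim1$. By Chebyshev's inequality, we may also require $|Z^\pm-\bar z|\lesssim\sigma$ while losing at most half of this probability.

On this event, some multiple $c$ of $2d$ satisfies $Z^+\ge c+d$ and $Z^-\le c-d$, and the number of candidates for $c$ is $\lesssim1$. Fix the most likely choice of $c$ and of the two weights attaining $Z^\pm$. Each condition imposed on $Z^+$ or $Z^-$ depends on only one signal, so together they define a heavy block $R'$. ∎

*Proof of Proposition 5.3.* We show that $\mathcal X^\circ\times\mathcal Y^\circ$ is $\sigma$-rich. Given a heavy sub-block, apply Lemma 5.4 on nested blocks, once for each of the four ordered pairs $(P,Q)$.

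For each agent $P$, let $H_P$ be the highest level that $P$ is held above, and let $L_P$ be the lowest level that $P$ is held below. Then $H_P-L_Q\gtrsim\sigma$ for all $P,Q$. So on the resulting block $S\times T$, each agent is held above $H=\min_PH_P$ by one weight and below $L=\max_PL_P$ by another, and $H-L\gtrsim\sigma$.

Repeat these four steps inside $S\times T$. This gives levels with $H'-L'\gtrsim\sigma$ on a smaller heavy block, using weights supported on $S$ and $T$. Since

$$(H'-L)+(H-L')=(H-L)+(H'-L'),$$

one of the two terms on the left is $\gtrsim\sigma$.

Suppose it is the first. Set $z=(H'+L)/2$ and $D=(H'-L)/2$. Both $D$ and $|z-\bar z|$ are $\lesssim\sigma$, because all the values involved are that close to $\bar z$. The weights holding the agents above $H'$ satisfy (F2). The weights holding them below $L$ satisfy (F1) on $S\times T$ after being scaled down by a polylogarithmic factor, and their joint mass is at most $1$. This is an upward frame. In the other case, the same argument gives a downward frame. ∎

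## 6 The Agreement Theorem

In this section, we apply Lemma 4.2 repeatedly. Each stage either produces agreement or replaces the reserves with more distant ones, and a large enough gap gives progress directly.

The new reserves must have small joint mass. To arrange this, we draw Alice's reserve first and push it much farther than Bob's.

**Lemma 6.1.** *If $\sigma>\varepsilon^2$ and the prior is not collapsible, then some protocol of $O_{\delta,\gamma}(\log(1/\varepsilon))$ bits has progress at least $\varepsilon^{2/3+O(\gamma/\delta^2)}$.*

*Proof.* Let

$$\Lambda=\varepsilon^{-\gamma},\qquad\lambda_A=\Lambda^{k+2},\qquad\Gamma=\Lambda^{(k+2)^2}=\varepsilon^{-O(\gamma/\delta^2)}.$$

Note that $\lambda_A\le1/\varepsilon$, because $\gamma\le\delta/9$. We build a schedule by drawing weights from Lemma 4.2, with $\lambda=\lambda_A$ for Alice and $\lambda=\Lambda$ for Bob. Each weight enters the schedule divided by $\Gamma$, and unused turns contain the zero weight.

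Each stage begins with a $D$-rich block, where $D\ge\sigma$. Proposition 5.3 supplies the first. We maintain that each reserve in its frames is bounded by $1$ or by $\Gamma$ times a previously drawn weight. Put $D^*=\sqrt\Lambda\,D$.

A stage consists of at most three steps. In each step, we pass to a dense sub-block of the current block and take a frame in it, with gap $D'$ and level $z$. If Alice has not yet drawn a weight for this frame's direction during this stage, we apply Lemma 4.2 for Alice. Otherwise we apply it for Bob and end the stage. We describe the upward case, and write $z^*=\bar z+D^*$. The downward case is symmetric.

**Stopping.** If $D'>\varepsilon^{1/3}$, we stop without applying the lemma. Let $T_0$ be the heavy set in (F2). Output $(u^+,T_0)$ if $\bar z\le z$, and $(u^-,T_0)$ otherwise. By (F1) and (F2), this pair has mass at most $1$ and satisfies $|F_{\bar z}|\gtrsim D'$. Its score is at least $F_{\bar z}^2/M\gtrsim\varepsilon^{2/3}$.

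We also stop if Lemma 4.2 gives alternative (a). We then output its agreeing pair, whose score is $\gtrsim\varepsilon^{2/3}/\Gamma$.

**Alice's new reserve.** In alternative (b), the drawn weight $u$ satisfies $F_{z_A}(u,y)\gtrsim\lambda_A^{-k}D\mu(y)$ on a heavy set, where $z_A=z+(\lambda_A-1)D'$. Since $z_A-z^*\gtrsim\lambda_AD$, on this set we have

$$\operatorname{val}(u,y)-z^*\gtrsim\lambda_AD,\qquad\lambda_A^{-k}D\lesssim\frac{F_{z^*}(u,y)}{\mu(y)}\le\varepsilon^{-O(1)}.$$

The last ratio falls into $O(\log(1/\varepsilon))$ dyadic ranges. Restrict the current block to the signals $y$ of this set that lie in the most likely range. The block remains heavy. Rescale $u$ so that the ratio lies in $[D^*/2,D^*]$, which requires a factor of at most $\Gamma$. Every remaining $y$ then satisfies

$$M(u,y)\lesssim\frac{\sqrt\Lambda}{\lambda_A}\,\mu(y).\tag{7}$$

**Bob's new reserve.** Treat Bob's weight $v$ in the same way, restricting the signals $x$. Every remaining $x$ has $\operatorname{val}(x,v)-z^*\gtrsim\Lambda D$ and $F_{z^*}(x,v)/\mu(x)\in[D^*/2,D^*]$. The rescaling factor is $\lesssim\Lambda^{k+1/2}$, so $M(1,v)\lesssim\Lambda^{k+1/2}$.

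The weight $v$ was drawn after Alice's weight $u$ for the same direction. It is therefore supported on signals satisfying (7), and

$$M(u,v)\lesssim\Lambda^{k+1}/\lambda_A=1/\Lambda.$$

In particular, $M(u,v)\le1$.

**The next stage.** We claim that the final block is $D^*$-rich. Given a heavy sub-block, pass to a dense sub-block $S\times T$. The reserves $u,v$ satisfy the downward form of (F1) with level $z^*$ and gap $D^*$. For (F2), we use the weights $S$ and $T$ themselves. We have

$$-F_{z^*}(S,y)=D^*M(S,y)-F_{\bar z}(S,y).$$

On $T$, the first term is at least $\theta D^*\mu(y)$ for some $\theta\gtrsim1$. The signals with $|F_{\bar z}(S,y)|>\theta D^*\mu(y)/2$ have probability at most $4\sigma/(\theta D^*)\lesssim\Lambda^{-1/2}$, so removing them leaves a heavy subset of $T$. The other side is symmetric, and the claim follows.

Each stage multiplies $D$ by $\varepsilon^{-\gamma/2}$, so every outcome stops within $O(1/\gamma)$ stages. After dividing both output weights by $\Gamma^2$, the hypotheses of Lemma 2.2 hold. The resulting protocol has progress $\gtrsim\varepsilon^{2/3}\Gamma^{-5}$. ∎

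**Lemma 6.2.** *Every prior has a protocol of $O_{\delta,\gamma}(\log^2(1/\varepsilon))$ bits with progress at least $\varepsilon^{2/3+O(\gamma/\delta^2)}$.*

*Proof.* Let $P_0\le1$ be the progress guaranteed by Lemma 6.1. We obtain progress at least

$$P_0\left(\frac{\varepsilon^3}{\max\{\sigma,\varepsilon^3\}}\right)^{\gamma}$$

by induction on the least $j\ge0$ with $\sigma\le2^j\varepsilon^2$.

If $\sigma\le\varepsilon^2$, the initial forecasts differ by at most $4\sigma$ in expectation. By Markov's inequality, the empty transcript agrees, and its progress is $1$. If $\sigma>\varepsilon^2$ and the prior is not collapsible, we use Lemma 6.1.

Otherwise, run the protocol of Definition 5.1. With probability at least $\rho$, the new cut norm $\sigma'$ satisfies $\max\{\sigma',\varepsilon^3\}\le\rho^{1/\gamma}\sigma\le\sigma/2$, and we continue inductively. By the law of total variance, the total progress is at least $\rho P_0\,(\varepsilon^3/(\rho^{1/\gamma}\sigma))^\gamma$, which is the required bound. There are $O(\log(1/\varepsilon))$ inductive steps, each costing at most $\log(1/\varepsilon)$ bits. ∎

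*Proof of Theorem 1.1.* The agents proceed in rounds. If the current transcript agrees, which is a public condition, they stop. Otherwise they run the protocol of Lemma 6.2 with the current posterior as the prior.

Let $P_1$ be the progress guaranteed by that lemma, and let $q_j$ be the probability that the agents have not reached an agreeing transcript after $j$ rounds. The public forecast is a martingale in $[0,1]$, so the expected variances of all rounds sum to at most $1$. The probabilities of first reaching an agreeing transcript in each round also sum to at most $1$. Hence

$$nq_nP_1\le\sum_{j<n}q_jP_1\le2.$$

For $n=\lceil2/(\delta P_1)\rceil$ we have $q_n\le\delta$. After $n$ rounds, the forecasts therefore differ by more than $\varepsilon$ with probability at most $2\delta$. The total communication is

$$O_{\delta,\gamma}\big(\varepsilon^{-2/3-O(\gamma/\delta^2)}\log^2(1/\varepsilon)\big).$$

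Replace $\delta$ by $\delta/2$ and take $\gamma$ sufficiently small in terms of $\delta$ and $\nu$. This proves the theorem for small $\varepsilon$, and increasing $C$ covers all remaining $\varepsilon$. ∎
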